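# A Short Facet Proof for Discrete-Time Changeover Constraints, with a Correction at the Start of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Velez, Dong and Maravelias (2017) introduced constraints (SIIT) for sequence-dependent changeovers and stated that all of them are facet-defining. Their proof, including the underlying feasibility check, consists of two long case analyses. We replace both by one observation: away from the start of the horizon, the variables of a constraint are the minimal elements of a partially ordered set. As in the original work, we assume that changeover times satisfy the triangle inequality and that no changeover separates two runs of the same task. The original statement needs a correction, because it can fail when a sum extends before the first time point. We prove it for all constraints whose sums stay inside the horizon, and we determine exactly which of the others define facets. The same short proof covers every constraint for which the statement is true.

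**Keywords:** Scheduling; integer programming; changeovers; facets; partial orders.

## 1. Introduction

In discrete-time mixed-integer programming (MIP) scheduling models, a binary variable records whether a task starts on a unit at a time point. Changeover times can be enforced with these variables alone, by forbidding starts that are too close together (Kondili et al., 1993; Shah et al., 1993; Wolsey, 1997). Velez et al. (2017) developed five formulations of this kind. Their main theorem concerns one of them, (SIIT), and states that each of its inequalities defines a facet of the convex hull of the binary solutions. Their argument checks in seven cases that no feasible schedule is cut off, and then lists seven families of points on the face, the last with three subcases. We know of no other proof. Our aim is to remove both case analyses.

Facets of time-indexed models without changeovers were studied by Sousa and Wolsey (1992) and van den Akker et al. (1999). Waterer et al. (2002) simplified proofs of such results using node packing, where maximal cliques give facets (Padberg, 1973). Sequence-dependent separations also arise in transportation. Related work there includes perfectness and maximal cliques of a conflict graph of train departures (Lukac, 2004), comparability graphs in train timetabling (Cacchiani et al., 2010), and valid inequalities for runway scheduling (Avella et al., 2017).

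The order-theoretic view of conflicts is therefore not new. Our final step is Padberg's argument, and the correspondence between maximal antichains and order ideals that underlies Proposition 2 is classical (see Behrendt, 1988; 1991). Our contribution is to recognize (SIIT) as an instance of this construction. This gives a short proof, for changeover times that satisfy the triangle inequality and vanish between runs of the same task. It also identifies the inequalities near the start of the horizon for which the original statement is false. All steps are proved below, and no result of Velez et al. (2017) is assumed.

Section 2 gives the model and explains why a correction is needed. Section 3 contains the proof. Section 4 discusses a tightening, the assumptions, and the relation to the original proof. Sets are written in bold, variables in uppercase italics, and scheduling parameters in Greek letters.

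## 2. Background

### 2.1. Model and Assumptions

There are at least two tasks, $i,k,l\in\mathbf I$, a set of units, $j\in\mathbf J$, and time points $s,t,u\in\mathbf T=\{1,\dots,T\}$. Every constraint involves one unit, so we omit the index $j$; the data may differ between units. Processing times $\tau_k\ge1$ and changeover times $\sigma_{kl}\ge0$ (from $k$ to $l$) are integers.

**Assumption 1.** $\sigma_{kk}=0$ for all $k$.

**Assumption 2.** $\sigma_{il}\le\sigma_{ik}+\tau_k+\sigma_{kl}$ for all $i,k,l$.

A *start* is a pair $(k,s)\in\mathbf V=\mathbf I\times\mathbf T$, and $X_{ks}=1$ means that task $k$ starts at time $s$. Terms with a time index outside $\mathbf T$ are omitted from all sums. The following constraints prevent overlap on a unit:

$$\sum_k\ \sum_{s=t-\tau_k+1}^{t}X_{ks}\le1\qquad\forall t.\tag{1}$$

### 2.2. Constraints (SIIT)

For each task $i$, define

$$\mu_{i1}=\min_{k\ne i}\tau_k,\qquad \mu_{i,n+1}=\min\Big\{\mu_{in}+\min_{k:\,\sigma_{ki}>\mu_{in}}\tau_k,\ \max_{k\ne i}\sigma_{ki}\Big\}.\tag{2}$$

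The sequence ends with its first term satisfying $\mu_{in}\ge\max_{k\ne i}\sigma_{ki}$, and $\mathbf N_i$ denotes its index set. For given $i$ and $n$, write $\mu=\mu_{in}$ and let $\mathbf{IA}=\{l\ne i:\mu\le\sigma_{li}\}$ and $\mathbf{IB}=\{l\ne i:\mu>\sigma_{li}\}$. For $l\ne i$, set $\omega a_l=\tau_l+\min\{\mu,\sigma_{li}\}-1$ and

$$\omega b_l=\begin{cases}\mu,&l\in\mathbf{IA},\\[2pt] \max\Big\{\sigma_{li},\ \ \mu-\min\limits_{k\in\mathbf{IA}}\sigma_{kl},\ \ \max\limits_{k\in\mathbf{IB}\setminus\{l\}}(\sigma_{ki}-\sigma_{kl})\Big\},&l\in\mathbf{IB},\end{cases}\tag{3}$$

where an entry taken over an empty set is ignored. These are the parameters computed by Algorithm 1 of Velez et al. (2017). Constraints (SIIT) are

$$\sum_{u=t-\tau_i+1}^{t}X_{iu}+\sum_{l\ne i}\ \sum_{u=t-\omega a_l}^{t-\omega b_l}X_{lu}\le1\qquad\forall i,\ t,\ n\in\mathbf N_i.\tag{4}$$

Let $\mathbf H\subseteq\{0,1\}^{T|\mathbf I||\mathbf J|}$ consist of the vectors satisfying (1) and (4) on every unit. Theorem 1 of Velez et al. (2017), where these constraints are numbered (7) and (21), states that every inequality (4) is facet-defining for $\operatorname{conv}(\mathbf H)$.

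### 2.3. Truncated Constraints

We call an inequality (4) *truncated* if one of its lower summation limits is less than 1. The original proof uses the variables at these limits, so it tacitly treats untruncated inequalities. For truncated ones, the statement can be false.

For example, take two tasks with $\tau_1=\tau_2=2$ and $\sigma_{12}=\sigma_{21}=1$. These data meet all assumptions of Velez et al. (2017). For $i=1$ and $t=2$, inequality (4) reads

$$X_{11}+X_{12}+X_{21}\le1.$$

Constraint (1) for $t=2$ contains the same terms together with $X_{22}$. Hence $X_{22}=0$ on the whole face, and the face is not a facet. Theorem 1 below identifies all such exceptions.

## 3. Proposed Proof

We say that $(k,s)$ *precedes* $(l,u)$ if there is time to run $k$ and change over to $l$:

$$(k,s)\prec(l,u)\iff s+\tau_k+\sigma_{kl}\le u.$$

This relation strictly increases time, and Assumption 2 makes it transitive. It is therefore a strict partial order on $\mathbf V$. Two starts are *comparable* if one precedes the other.

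### 3.1. Constraints (SIIT) as Sets of Minimal Starts

Fix an inequality (4), and let $\mathbf K\subseteq\mathbf V$ be the set of starts that appear in it. For every task $k$, including $i$, let

$$\pi_k=\min\{\mu,\sigma_{ki}\},\qquad\lambda_k=t+1-\tau_k-\pi_k.$$

Thus $\lambda_k$ is the lower summation limit for task $k$. The lower limits determine the upper ones.

**Proposition 1:** We have

$$\mathbf K=\{(l,u)\in\mathbf V:\ \lambda_l\le u<\lambda_k+\tau_k+\sigma_{kl}\ \text{ for all }k\}.\tag{5}$$

**Proof:** The upper bounds in (5) say that $u\le t-\max_k(\pi_k-\sigma_{kl})$. For $l=i$, this maximum is $0$, since $\pi_k\le\sigma_{ki}$ with equality at $k=i$. For $l\in\mathbf{IA}$, it is $\mu$, since $\pi_k\le\mu=\pi_l$. For $l\in\mathbf{IB}$, the terms $k=l$, $k\in\mathbf{IA}$ and $k\in\mathbf{IB}\setminus\{l\}$ give the three entries in (3), and the term $k=i$ is nonpositive and can be dropped. These are the upper limits in (4). ■

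Let $\mathbf U=\{(k,s)\in\mathbf V:s\ge\lambda_k\}$, and let $\mathbf M$ be the set of minimal elements of $\mathbf U$ under $\prec$. The earliest start of task $k$ in $\mathbf U$ is at time $\max\{\lambda_k,1\}$, so

$$\mathbf M=\{(l,u)\in\mathbf V:\ \lambda_l\le u<\max\{\lambda_k,1\}+\tau_k+\sigma_{kl}\ \text{ for all }k\}.\tag{6}$$

Comparing (5) with (6) gives

$$\mathbf K\subseteq\mathbf M,\quad\text{with equality if the inequality is untruncated.}\tag{7}$$

**Proposition 2:** Every start $v\notin\mathbf M$ is comparable to a start in $\mathbf M$.

**Proof:** If $v\in\mathbf U$, then some minimal element of the finite set $\mathbf U$ precedes $v$.

For the other case, let $\mathbf S$ consist of $(i,t)$ and all starts at time $t-\mu$, if there are any. A start $(k,s)$ is outside $\mathbf U$ exactly when $s+\tau_k+\sigma_{ki}\le t$ or $s+\tau_k\le t-\mu$. By Assumption 1, this means that

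> a start is outside $\mathbf U$ if and only if it precedes a member of $\mathbf S$.

Given $v\notin\mathbf U$, choose a latest $w\in\mathbf S$ with $v\prec w$. By transitivity, $w$ precedes no member of $\mathbf S$, so $w\in\mathbf U$. Since $w\in\mathbf S$, all its predecessors are outside $\mathbf U$. Hence $w\in\mathbf M$. ■

### 3.2. Facet-defining Constraints

**Theorem 1:** Under Assumptions 1 and 2, every untruncated inequality (4) is facet-defining for $\operatorname{conv}(\mathbf H)$. More generally, an inequality (4) is facet-defining if and only if $\mathbf K=\mathbf M$.

We prove here that $\mathbf K=\mathbf M$ is sufficient, which by (7) includes the first assertion. Necessity, which shows that no further case of the original statement is true, is proved in Appendix 1.

**Proof of sufficiency:** No constraint contains two comparable starts. For (4), this follows from (7), because minimal elements are incomparable. For (1), any two of its starts $(k,s)$ and $(l,u)$ satisfy $u\le t<s+\tau_k$. Consequently, $\mathbf H$ contains the origin, every standard basis vector $e_v$, and every $e_v+e_w$ for which $v$ and $w$ are comparable or belong to different units.

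Suppose that $\mathbf K=\mathbf M$. We choose one point for each variable $v$ of the model. If $v$ appears in the inequality, take $e_v$. Otherwise take $e_v+e_w$ with $w\in\mathbf K$, where $w$ is supplied by Proposition 2 if $v$ is on the same unit, and $w=(i,t)$ if it is not.

These $T|\mathbf I||\mathbf J|$ points belong to $\mathbf H$ and satisfy the inequality with equality. Their span contains every $e_v$, so they are linearly independent. The inequality is valid by the definition of $\mathbf H$ and is strict at the origin. It therefore defines a facet. ■

## 4. Remarks

### 4.1. Tightening

Every exception can be repaired by summing over the set (6) instead of $\mathbf K$:

$$\sum_{(l,u)\in\mathbf M}X_{lu}\le1.\tag{8}$$

This inequality is valid by Appendix 1, and the points of §3.2, with $\mathbf M$ in place of $\mathbf K$, show that it is always facet-defining. It coincides with (4) whenever $t\ge\max_k(\tau_k+\pi_k)$.

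Some truncated inequalities need no repair. Take three tasks with processing times $2,2,5$, with $\sigma_{21}=\sigma_{31}=1$ and all other changeover times zero. For $i=1$ and $t=3$, the lower limits are $2,1,-2$. Nevertheless, (5) and (6) both give the facet $X_{12}+X_{13}+X_{21}+X_{22}+X_{31}+X_{32}\le1$.

### 4.2. Assumptions

Velez et al. (2017) impose Assumption 1, the strict form of Assumption 2, and the bound $\sigma_{kl}<\min\{\tau_k,\tau_l\}$. We need neither strictness nor this bound. Section 3 also makes no use of recursion (2), which enters only in the proof of necessity.

### 4.3. Comparison with the Original Proof

Both proofs end with points that have one or two nonzero entries. The work lies in showing that suitable points exist and are feasible, and an appeal to Padberg's theorem alone would leave that work undone. In Velez et al. (2017), feasibility rests on the seven cases of their Appendix 2. Here it follows from the incomparability of minimal elements. Their Appendix 3 finds the points separately for task $i$, for $\mathbf{IA}$ and $\mathbf{IB}$, and for each entry of (3). Here Proposition 2 supplies them all. The sets $\mathbf{IA}$ and $\mathbf{IB}$ are used only once, to read definition (3) as formula (5).

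## 5. Conclusions

When changeover times satisfy the triangle inequality and vanish between runs of the same task, an untruncated constraint (SIIT) sums over the minimal starts among those that precede no member of a fixed set. This description gives a short proof that the constraint defines a facet. A truncated constraint defines a facet exactly when it still contains all of these minimal starts, and otherwise becomes facet-defining once the missing ones are added.

## Notation

*Sets*

- $\mathbf I,\mathbf J,\mathbf T$: tasks, units and time points
- $\mathbf V$: starts on one unit
- $\mathbf H$: binary solutions of (1) and (4)
- $\mathbf K$: starts that appear in a given inequality (4)
- $\mathbf S$: the start $(i,t)$ and the starts at time $t-\mu$
- $\mathbf U,\mathbf M$: starts that precede no member of $\mathbf S$, and the minimal ones among them

*Parameters*

- $\tau_k,\sigma_{kl}$: processing and changeover times
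- $\mu_{in},\omega a_l,\omega b_l$: parameters of (SIIT)
- $\pi_k$: the smaller of $\mu$ and $\sigma_{ki}$
- $\lambda_k$: lower summation limit for task $k$

## Appendix 1: Proof of Necessity in Theorem 1

We first show that any two distinct incomparable starts on a unit appear together in some constraint. Call them $(k,s)$ and $(i,t)$, with $s\le t$. If $t<s+\tau_k$, both appear in (1) at time $t$.

Otherwise, the gap $\gamma=t-s-\tau_k$ satisfies $0\le\gamma<\sigma_{ki}$, so $k\ne i$. Let $n$ be the first index with $\mu_{in}>\gamma$. It exists because the last term of (2) is at least $\sigma_{ki}$. We have

$$\mu_{in}\le\gamma+\tau_k=t-s.$$

For $n=1$, this follows from $\mu_{i1}\le\tau_k$. For $n>1$, we have $\mu_{i,n-1}\le\gamma<\sigma_{ki}$, so (2) gives $\mu_{in}\le\mu_{i,n-1}+\tau_k\le\gamma+\tau_k$.

Consider inequality (4) for $(i,t,n)$. Since $\gamma<\pi_k$, we have $s\ge\lambda_k$. Since $\omega b_k\le\mu_{in}$ by (3), we also have $s\le t-\omega b_k$. Thus this inequality contains both $X_{ks}$ and $X_{it}$.

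Now consider any inequality (4) and its set $\mathbf M$. The members of $\mathbf M$ are pairwise incomparable, so a vector in $\mathbf H$ selects at most one of them. Hence (8) is valid for $\operatorname{conv}(\mathbf H)$. If $\mathbf K\ne\mathbf M$, then by (7) there is a start $v\in\mathbf M\setminus\mathbf K$. By (8) and nonnegativity, every point on the face of (4) satisfies the two independent equations

$$\sum_{w\in\mathbf K}X_w=1,\qquad X_v=0.$$

The polytope $\operatorname{conv}(\mathbf H)$ contains the origin and all standard basis vectors, so it is full-dimensional. The face is therefore not a facet. ■

## References

- Avella, P., M. Boccia, C. Mannino and I. Vasilyev (2017). Time-indexed formulations for the runway scheduling problem. *Transportation Science* **51**(4): 1196-1209.
- Behrendt, G. (1988). Maximal antichains in partially ordered sets. *Ars Combinatoria* **25C**: 149-157.
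- Behrendt, G. (1991). Maximal antichains and dissecting ideals. *Demonstratio Mathematica* **24**(1-2).
- Cacchiani, V., A. Caprara and P. Toth (2010). Non-cyclic train timetabling and comparability graphs. *Operations Research Letters* **38**: 179-184.
- Kondili, E., C. C. Pantelides and R. W. H. Sargent (1993). A general algorithm for short-term scheduling of batch operations. 1. MILP formulation. *Computers & Chemical Engineering* **17**(2): 211-227.
- Lukac, S. G. (2004). Holes, antiholes, and maximal cliques in a railway model for a single track. ZIB-Report 04-18, Zuse Institute Berlin.
- Padberg, M. W. (1973). On the facial structure of set packing polyhedra. *Mathematical Programming* **5**: 199-215.
- Shah, N., C. C. Pantelides and R. W. H. Sargent (1993). A general algorithm for short-term scheduling of batch operations. 2. Computational issues. *Computers & Chemical Engineering* **17**(2): 229-244.
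- Sousa, J. P. and L. A. Wolsey (1992). A time indexed formulation of non-preemptive single machine scheduling problems. *Mathematical Programming* **54**: 353-367.
- van den Akker, J. M., C. P. M. van Hoesel and M. W. P. Savelsbergh (1999). A polyhedral approach to single-machine scheduling problems. *Mathematical Programming* **85**(3): 541-572.
- Velez, S., Y. Dong and C. T. Maravelias (2017). Changeover formulations for discrete-time mixed-integer programming scheduling models. *European Journal of Operational Research* **260**(3): 949-963.
- Waterer, H., E. L. Johnson, P. Nobili and M. W. P. Savelsbergh (2002). The relation of time indexed formulations of single machine scheduling problems to the node packing problem. *Mathematical Programming* **93**: 477-494.
- Wolsey, L. A. (1997). MIP modelling of changeovers in production planning and scheduling problems. *European Journal of Operational Research* **99**(1): 154-165.
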